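# Linear systems with sparse solutions – the narrowest transition zone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic [1] computed the exact probability that $\ell_1$ minimization fails to recover a $k$-sparse vector from $m$ Gaussian equations in $n$ unknowns. This probability passes from nearly zero to nearly one across a transition zone. We ask how narrow the zone can be made when the matrix is arbitrary and the $k$ nonzero entries have random positions and signs.

We show that, once ties are broken, the error curve of *every* matrix is a convex combination of $m+1$ explicit curves, and is never steeper than one of them where the two cross. If $m\sim\alpha n$ and the transition occurs at $k\sim\beta n$, the zone is therefore at least as wide as that of a normal distribution function with an explicit variance $n\sigma^2(\alpha,\beta)$. For the positive $\ell_1$ the constant is optimal at every point where a transition can occur. For the standard $\ell_1$ the order $\sqrt n$ is optimal, so no design improves on the Gaussian width by more than a constant factor. We also bound the large deviation exponents of every matrix, again sharply for the positive $\ell_1$.

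**Index Terms: Finite dimensions; sparse solutions; $\ell_1$ minimization; transition zone; arbitrary matrices.**

## 1 Introduction

We study the error probabilities of [1] without the Gaussian assumption. Let $A\in\mathbb R^{m\times n}$, $1\le m<n$, have rank $m$ and columns $a_1,\dots,a_n$. Let $\tilde x$ have exactly $k$ nonzero entries and put $y=A\tilde x$. The *standard* $\ell_1$ is the program
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y. \tag{1}$$
When $\tilde x$ is known to be nonnegative, one uses the *positive* $\ell_1$,
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\ x\ge0. \tag{2}$$
Throughout, $\eta$ is the number of signs that a nonzero entry may have: $\eta=2$ for (1) and $\eta=1$ for (2).

Recovery depends only on the *pattern* of $\tilde x$, meaning the positions and signs of its nonzero entries. Among the $\eta^k\binom nk$ patterns of size $k$, let

- $\overline p(k)$ be the fraction for which $\tilde x$ is not the unique minimizer;
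- $\underline p(k)$ be the fraction for which $\tilde x$ is not a minimizer at all.

For random $A$ we also average over $A$. The two fractions differ only through ties, and they coincide when $A$ has a density. If the law of $A$ is invariant under permutations and sign changes of the columns, $\overline p(k)$ is the quantity $p_{err}(k,m,n)$, respectively $p^+_{err}(k,m,n)$, of [1]. For $0<\epsilon<1/2$, we say that $[k_1,k_2]$ contains the transition zone if
$$\overline p(k_1)\le\epsilon\qquad\text{and}\qquad \underline p(k_2)\ge1-\epsilon. \tag{3}$$

For Gaussian matrices the zone is well understood. Its location was found in [3,4,5], the exact probabilities in [1], and the large deviations in [2]. Its width is $O(\sqrt n)$ by [6], and its profile is asymptotically normal by [7].

For other matrices the results mostly concern the location. It is the Gaussian one for broad classes of matrices with independent entries [8,9]. The same was observed for deterministic matrices in [10] and recently proved under a condition on the row space in [11]. Exact face counts are known for beta-type columns [12,13]. The feasibility problem $Ax=y$, $x\ge0$ has a binomial error curve for sign-symmetric ensembles in general position [14]. We know of no lower bound on the width for (1) or (2) that applies to general matrices.

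This leaves a natural question: **can a well-chosen matrix make the transition abrupt?** The sparsity is fixed here, so there is no fluctuation of $k$ to blur the transition. Indeed, for generic data the search for the sparsest solution goes from certain success to certain failure between $k=m-1$ and $k=m$. We vary $k$ rather than $m$ because the question concerns a single matrix.

For $\ell_1$ the answer is no. Suppose that $m/n\to\alpha$ and $k_1/n,k_2/n\to\beta$, where $0<\beta<\alpha<1$. We prove that, for any sequence of matrices, (3) forces
$$\liminf_{n\to\infty}\frac{k_2-k_1}{\sqrt n}\ge 2\sigma\,\Phi^{-1}(1-\epsilon),\qquad 
\sigma^2=\frac{\beta(1-\beta)(\alpha-\beta)}{1-\alpha+(\eta-1)(1-\beta)^2}. \tag{4}$$
Here $\Phi$ is the standard normal distribution function. For the positive $\ell_1$, equality is attained. The bound comes from an exact finite-dimensional formula that holds under any statistics, so it also bears on the non-Gaussian problem raised at the end of [1].

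The counting behind the formula is classical in spirit. Sorting the faces of a simple polyhedron by their optimal vertex is the dual form of McMullen's shelling argument [15]; see also [16]. For polytopes, nonnegativity of our weights in the positive case is exactly an inequality from [15] (see Section 4.3). Wagner and Welzl [17] used related counts for the probability that a random convex hull contains the origin. Our extremal matrices come from cyclic polytopes, as do the examples in [4,18]. Our contribution is the resulting description of the error curves of both programs, together with the crossing, width, profile and exponent theorems.

Section 2 derives the formula for the positive $\ell_1$. Section 3 gives the changes needed for the standard $\ell_1$. Section 4 analyzes the transition zone of both.

## 2 Positive $\ell_1$

Here a pattern is a support $S\subset\{1,\dots,n\}$. We first recall the optimality conditions of linear programming. Put
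$$D=\{z\in\mathbb R^m: a_i^Tz\le1\text{ for all }i\},\qquad D_S=\{z\in D: a_i^Tz=1\text{ for }i\in S\}.$$
Then $\tilde x$ is a minimizer if and only if $D_S\neq\emptyset$.

For the primal form, call $w$ *admissible* if $w_i\ge0$ for $i\notin S$, and put
$$\ell_S(w)=\sum_{i\in S}w_i+\sum_{i\notin S}|w_i|.$$
Then $\tilde x$ fails to be a minimizer exactly when some admissible $w\in\ker A$ has $\ell_S(w)<0$. It fails to be the unique minimizer exactly when some admissible $w\in\ker A\setminus\{0\}$ has $\ell_S(w)\le0$.

### 2.1 Breaking ties

Call $A$ *nondegenerate* if, at every point of $D$, the columns of the tight constraints are linearly independent. Almost every matrix is nondegenerate. For such a matrix, if $z\in D_S$, then every minimizer is supported on the constraints tight at $z$, and hence equals $\tilde x$. Thus $\underline p=\overline p$, and we write $p$ for the common value.

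Any $A$ can be reduced to this case. Let $A'=A\,\mathrm{diag}(b)^{-1}$, with $b$ close to $(1,\dots,1)$. The constraints become $a_i^Tz\le b_i$. Three facts hold.

1. *$A'$ is nondegenerate for generic $b$.* For each dependent set of columns fix a relation $\sum c_ia_i=0$. If all these constraints are tight at one point, then $\sum c_ib_i=0$. This excludes only finitely many hyperplanes of vectors $b$.
2. *A unique minimizer remains unique.* The admissible unit vectors with $\ell_S\le0$ form a compact set. If $A$ vanishes nowhere on it, the same holds for a nearby matrix.
3. *A non-minimizer remains a non-minimizer.* If $w\in\ker A$ is admissible and $\ell_S(w)<0$, then $\mathrm{diag}(b)w\in\ker A'$ has the same two properties.

There are finitely many patterns, so some nondegenerate $A'$ satisfies
$$\underline p_A(k)\le p_{A'}(k)\le\overline p_A(k)\qquad\text{for all }k. \tag{5}$$

### 2.2 Counting the breaking pairs

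Let $A$ be nondegenerate. Since it has rank $m$, the polyhedron $D$ contains no line. At each vertex $v$ exactly $m$ constraints are tight. We denote their set by $B(v)$; the corresponding columns form a basis.

Call $(S,e)$, with $e\notin S$, a *breaking pair* if $S$ is recovered and $S\cup\{e\}$ is not. Equivalently,
$$D_S\ne\emptyset\qquad\text{and}\qquad\max_{z\in D_S}a_e^Tz<1. \tag{6}$$

We sort these pairs by the vertex at which the maximum is attained. To make that vertex unique, put $g_e=a_e+\sum_i\delta_ia_i$ with small generic $\delta_i>0$. Then $g_e^Tz$ is bounded above on $D$. Because the columns span $\mathbb R^m$ and there are finitely many vertices, we can also arrange that:

- all coordinates of $g_e$ in each basis $B(v)$ are nonzero, and they agree in sign with the nonzero coordinates of $a_e$;
- for vertices $v,v'$, the inequality $a_e^Tv>a_e^Tv'$ implies $g_e^Tv>g_e^Tv'$.

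On every nonempty $D_S$ both linear functions attain their maxima at vertices. By the second property, a vertex that maximizes $g_e^Tz$ also maximizes $a_e^Tz$.

For a vertex $v$ and $e\notin B(v)$, write
$$g_e=\sum_{f\in B(v)}c_fa_f,\qquad R(v,e)=\{f\in B(v):c_f<0\}.$$
If $S\subset B(v)$ and $z\in D_S$, then
$$g_e^T(v-z)=\sum_{f\in B(v)\setminus S}c_f\,(1-a_f^Tz).$$
Near $v$, the slacks $1-a_f^Tz$ in this sum are free nonnegative coordinates on $D_S$. Hence $v$ maximizes $g_e^Tz$ on $D_S$ if and only if
$$R(v,e)\subset S\subset B(v), \tag{7}$$
and in that case it is the only maximizer.

A breaking pair therefore determines a unique vertex $v$, which satisfies (7) and, by (6), has $e\notin B(v)$. Conversely, if $e\notin B(v)$ and (7) holds, then $\max_{D_S}a_e^Tz=a_e^Tv<1$, so $(S,e)$ is a breaking pair.

Let $\omega_j$ be the number of pairs $(v,e)$ with $|R(v,e)|=j$. By (7), the number of breaking pairs with $|S|=k$ is $\sum_j\omega_j\binom{m-j}{k-j}$.

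We keep $\eta$ in the next formulas for use in Section 3. The number of all pairs $(S,e)$ with $|S|=k$ is $\eta^{k+1}(n-k)\binom nk=\eta^{k+1}n\binom{n-1}k$. In a uniformly random pair, both $S$ and $S\cup\{e\}$ are uniform, and failure for $S$ implies failure for $S\cup\{e\}$. So
$$p(k+1)-p(k)=\frac{1}{\eta^{k+1}n\binom{n-1}k}\sum_{j=0}^k\omega_j\binom{m-j}{k-j},\qquad 0\le k\le m. \tag{8}$$

For $0\le j\le m$, define a probability distribution on $\{j,\dots,m\}$ and its distribution function by
$$\kappa_j(k)=\frac1{Z_j}\,\frac{\binom{m-j}{k-j}}{\eta^{k}\binom{n-1}k},\qquad H_j(x)=\sum_{k<x}\kappa_j(k), \tag{9}$$
where $Z_j$ is the normalizing constant. Since $p(0)=0$, (8) gives
$$p(k)=\sum_{j=0}^m\lambda_jH_j(k),\qquad\lambda_j=\frac{\omega_jZ_j}{\eta n}\ge0. \tag{10}$$
No pattern of size greater than $m$ is recovered, so $p(m+1)=1$ and $\sum_j\lambda_j=1$.

For $\eta=1$ the curves $H_j$ are hypergeometric tails. Mark $n-m+j$ of $n$ items and draw the items in random order. The $(j+1)$-st marked item appears at draw $k+1$ with probability
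$$\frac{\binom{n-m+j}{j}\binom{m-j}{k-j}}{\binom nk}\cdot\frac{n-m}{n-k}.$$
This is proportional to $\kappa_j(k)$, and therefore equal to it. Thus
$$H_j(k)=P(\text{a uniform $k$-subset contains more than $j$ of the $n-m+j$ marked items}). \tag{11}$$

### 2.3 Extremal matrices

For an integer $0\le L\le m/2$, put
$$A_L=\begin{bmatrix}I_{m-2L}&0\\0&V\end{bmatrix},\qquad V=\big(i^{\,r}\big)_{1\le r\le 2L,\ 1\le i\le n-m+2L}.$$
For $L=0$ this means $A_0=[\,I_m\ \ 0\,]$.

The constraints coming from $V$ say that the polynomial $\pi(t)=1-\sum_{r=1}^{2L}z_rt^r$ is nonnegative at the nodes $i$. At most $2L$ of them are tight, and any $2L$ columns of $V$ are independent. So $A_L$ is nondegenerate.

At a vertex, all the identity constraints are tight, and $\pi(t)=\prod_{b\in B}(1-t/b)$ for a set $B$ of $2L$ nodes. For a node $e\notin B$ we have $\pi(e)>0$. Hence an even number of elements of $B$ lie below $e$, and an even number lie above it.

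By Lagrange interpolation, the coordinate of column $e$ along column $b$ is
$$\frac eb\prod_{b'\in B\setminus\{b\}}\frac{e-b'}{b-b'}=\frac{e\prod_{b'\in B}(e-b')}{b\,(e-b)\prod_{b'\in B\setminus\{b\}}(b-b')}.$$
These numbers alternate in sign as $b$ runs through the elements of $B$ below $e$, and also as it runs through those above $e$. Exactly $L$ of them are therefore negative. The coordinates of $g_e$ along the identity columns are the positive numbers $\delta_i$. So $|R(v,e)|=L$ for every pair $(v,e)$, and $\lambda_L=1$.

The form of (5) and (10) is preserved by averaging over $A$. We have proved the following.

**Theorem 1** (Positive $\ell_1$ – arbitrary matrices). *Let $A$ be a fixed or random $m\times n$ matrix of rank $m<n$, and let $H_j$ be given by (11). There is a probability vector $(\lambda_0,\dots,\lambda_m)$ such that, for program (2),*
$$\underline p(k)\le\sum_{j=0}^m\lambda_jH_j(k)\le\overline p(k),\qquad 0\le k\le n. \tag{12}$$
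*If $A$ is almost surely nondegenerate, both inequalities are equalities, and the weights are the expectations of those in (10). For each $L\le m/2$, the matrix $A_L$ has $\underline p=\overline p=H_L$.*

### 2.4 Numerical values

Table 1 compares (11) with the Gaussian values in [1, Table 2]. From $k=3$ to $k=4$, the Gaussian curve rises by $0.24$ and the curve of $A_2$ by $0.32$. The Gaussian curve lies below $H_2$ at $k=3$. By Theorem 3 below, this alone prevents it from exceeding $H_2$ at any larger $k$.

*Table 1: Error curves of the positive $\ell_1$; $m=5$, $n=8$*

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $H_1$ (matrix $A_1$) | 0.2143 | 0.5000 | 0.7571 | 0.9286 |
| $H_2$ (matrix $A_2$) | 0 | 0.1786 | 0.5000 | 0.8214 |
| $H_3$ | 0 | 0 | 0.2143 | 0.6429 |
| Gaussian [1] | – | 0.1528 | 0.3937 | – |

## 3 Standard $\ell_1$

Now index the constraints by $e=(i,s)$ with $s=\pm1$, and put $a_e=sa_i$. A pattern $S$ is a set of such indices that uses each column at most once. Let
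$$D=\{z:a_e^Tz\le1\text{ for all }e\},\qquad \ell_S(w)=\sum_{(i,s)\in S}sw_i+\sum_{i\text{ not used by }S}|w_i|.$$
Define $D_S$ and nondegeneracy as before, and let every $w$ be admissible. The optimality conditions of Section 2 then hold for (1).

The constraints $(i,1)$ and $(i,-1)$ are never tight together. A dependent tight set therefore involves distinct columns and still imposes a nontrivial linear condition on $b$. So Section 2.1, including (5), is unchanged.

In Section 2.2 we now take pairs $(S,e)$ in which the column of $e$ is not used by $S$, and pairs $(v,e)$ in which it is not used by $B(v)$. One new point must be checked. Let $(S,e)$ be a breaking pair with $e=(i,s)$, and let $v$ be its vertex. As before, $e\notin B(v)$, but we also need $\bar e=(i,-s)\notin B(v)$.

Suppose that $\bar e\in B(v)$. Since $\bar e\notin S$, its slack $1+a_e^Tz$ is one of the free coordinates on $D_S$ near $v$. Increasing this slack increases $a_e^Tz$. That contradicts the maximality of $v$.

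The correspondence (7) is therefore again a bijection, and (8)–(10) hold with $\eta=2$. This gives the following.

**Theorem 2** (Standard $\ell_1$ – arbitrary matrices). *Let $A$ be a fixed or random $m\times n$ matrix of rank $m<n$, and let $H_j$ be given by (9) with $\eta=2$. Then (12) holds for program (1) with some probability vector $\lambda$. If $A$ is almost surely nondegenerate, both inequalities are equalities, and the weights are the expectations of those in (10).*

## 4 Transition zone

We now treat both programs together. Write $p=\sum_j\lambda_jH_j$ for the middle term of (12), and let $J$ be a random index with law $\lambda$. We will use the ratio
$$r_j(l)=\frac{\kappa_j(l+1)}{\kappa_j(l)}=\frac1\eta\cdot\frac{l+1}{l+1-j}\cdot\frac{m-l}{n-1-l},\qquad j\le l<m. \tag{13}$$
Each factor is nonincreasing in $l$, so $\kappa_j$ is log-concave.

### 4.1 Finite dimensions

**Crossings.** Fix $L\in\{0,\dots,m\}$. For $L\le k\le m$, the ratio $\kappa_j(k)/\kappa_L(k)$ is a positive constant times
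$$\binom{k-L}{j-L}\quad\text{if }j\ge L,\qquad\qquad\prod_{t=1}^{L-j}\frac1{k-L+t}\quad\text{if }j<L. \tag{14}$$
Both sequences are convex in $k$, so $\sum_j\lambda_j\kappa_j(k)/\kappa_L(k)$ is convex. The set where it is less than $1$ is therefore an interval. Since $\kappa_L(k)=0$ for $k<L$, all the negative increments of $p-H_L$ occur consecutively.

The function $p-H_L$ vanishes at $0$ and at $m+1$. To be negative at one point and positive at a later one, it would need a negative increment, then a positive one, then another negative one. This is impossible.

The first sequence in (14) is also nondecreasing, and a monotone likelihood ratio implies stochastic order. Hence
$$H_0\ge H_1\ge\dots\ge H_m. \tag{15}$$
If $p(L)=0$, then $\lambda_j=0$ for $j<L$, because $H_j(L)\ge\kappa_j(j)>0$. In that case (15) gives $p\le H_L$.

**Slopes.** Let $0<k<m$, $j\le k$ and $Q=k(m-k)/n$. We claim that
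$$\kappa_j(k)\le4/\sqrt Q. \tag{16}$$
We may assume $Q>16$. Put
$$u=k+1-j,\qquad d=m-k,\qquad\rho(l)=\frac{l+1}{\eta(n-1-l)},\qquad\tau=\big\lfloor\sqrt{Q/3}\big\rfloor.$$
Then $\rho$ is increasing, $d\ge Q$, $\rho(k)d\ge Q/2>\tau$, and $r_j(k+i)=\rho(k+i)(d-i)/(u+i)$.

If $u\le\rho(k)d$, then for $0\le i<\tau$,
$$r_j(k+i)\ge\frac{1-i/d}{1+i/(\rho(k)d)}\ge1-\frac{3i}Q.$$
If $u>\rho(k)d$, then for $1\le i<\tau$,
$$\frac1{r_j(k-i)}\ge\frac{1-i/u}{1+i/d}\ge1-\frac{3i}Q.$$
So, for one choice of the sign,
$$\kappa_j(k\pm t)\ge\kappa_j(k)\Big(1-\frac{3t(t+1)}{2Q}\Big),\qquad0\le t<\tau.$$
Summing over $t$ gives $1\ge\kappa_j(k)\,\tau\,(1-\tau^2/(2Q))\ge\frac56\tau\kappa_j(k)$. Since $\tau\ge\sqrt{Q/3}-1\ge0.3\sqrt Q$, (16) follows.

Averaging over $j$ gives $p(k+1)-p(k)\le4/\sqrt Q$. Together with (12), these facts prove the next theorem.

**Theorem 3** (Steepest error curves – finite dimensions). *For either program and any fixed or random matrix of rank $m<n$, the following hold.*

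*(a) For every $0\le L\le m$, there are no $k_1<k_2$ with $\overline p(k_1)<H_L(k_1)$ and $\underline p(k_2)>H_L(k_2)$.*

*(b) If (3) holds and $k_2\le m$, then*
$$k_2-k_1\ge\frac{1-2\epsilon}{4}\min_{k_1\le k<k_2}\sqrt{\frac{k(m-k)}n}.$$

*(c) If all patterns of size $L$ are uniquely recovered, then $\underline p(k)\le H_L(k)$ for all $k$.*

### 4.2 Asymptotics

Let $m/n\to\alpha$ and $k/n\to\beta$, with $0<\beta<\alpha<1$. Non-integer arguments of $\underline p$ and $\overline p$ are rounded up. Put
$$j^*(k)=k-\frac{k(m-k)}{\eta(n-k)},\qquad\theta(\beta)=\beta-\frac{\beta(\alpha-\beta)}{\eta(1-\beta)},\qquad\gamma=\theta'(\beta)=\frac{1-\alpha+(\eta-1)(1-\beta)^2}{\eta(1-\beta)^2}.$$
Thus $j^*(k)/n\to\theta(\beta)$, and $\theta$ is strictly increasing. With $\sigma$ as in (4), direct calculation gives
$$\frac1{\sigma^2}=\frac1{\beta-\theta(\beta)}+\frac1{\alpha-\beta}-\frac1\beta-\frac1{1-\beta}=\frac{\gamma}{\beta-\theta(\beta)}.$$

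Take $j=j^*(k)+\gamma\xi\sqrt n$ with $\xi$ bounded. Expanding the logarithm of (13) gives, for $i=O(\sqrt n)$,
$$\log r_j(k+i)=\frac{\xi\sqrt n-i}{n\sigma^2}+o(n^{-1/2}).$$
Summing over $i$, we obtain for $t=O(\sqrt n)$
$$\frac{\kappa_j(k+t)}{\kappa_j(k)}=\exp\Big(\frac{\xi^2-(t/\sqrt n-\xi)^2}{2\sigma^2}+o(1)\Big).$$
By log-concavity, this ratio is at most $Ce^{-c|t|/\sqrt n}$ for all $t$, with constants $C,c>0$. Dominated convergence now gives
$$H_j(k+x\sqrt n)=\Phi\Big(\frac{x-\xi}\sigma\Big)+o(1), \tag{17}$$
uniformly in $x$ and in bounded $\xi$.

**Width.** Suppose that (3) holds with $k_1/n,k_2/n\to\beta$, and that (4) fails. Then along a subsequence $k_2-k_1\le2x\sqrt n$, where $\Phi(x/\sigma)<1-\epsilon$. Take $k=\lfloor(k_1+k_2)/2\rfloor$ and $L=\lfloor j^*(k)\rfloor$. By (17), $H_L(k_1)>\epsilon$ and $H_L(k_2)<1-\epsilon$ for large $n$. This contradicts Theorem 3(a).

**Profile.** Suppose that $p(k+x\sqrt n)$ converges weakly to a distribution function $F(x)$. Put $Y_n=(J-j^*(k))/(\gamma\sqrt n)$. By (15) and (17), for each fixed $x$,
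$$p(k+x\sqrt n)\ge\big(\tfrac12-o(1)\big)P(Y_n\le x),\qquad1-p(k+x\sqrt n)\ge\big(\tfrac12-o(1)\big)P(Y_n\ge x). \tag{18}$$
So $(Y_n)$ is tight. If $Y$ is a subsequential limit, (17) gives
$$F(x)=\mathbb E\,\Phi\big((x-Y)/\sigma\big). \tag{19}$$

**Exponents.** Say that there is a *phase transition at* $\beta$ if $\overline p(bn)\to0$ for all $0<b<\beta$ and $\underline p(bn)\to1$ for all $\beta<b<1$. The inequalities (18) hold at every sparsity ratio in $(0,\alpha)$. Applied with $x=0$ on both sides of $\beta$, they show that $J/n\to\theta:=\theta(\beta)$ in probability.

Let $h(x)=-x\log x-(1-x)\log(1-x)$. For $\theta<b<\alpha$, put
$$\psi(b)=(\alpha-\theta)\,h\Big(\frac{b-\theta}{\alpha-\theta}\Big)-h(b)-b\log\eta,\qquad I(b)=\psi(\beta)-\psi(b).$$
If $j/n\to\theta$, then (13) places the mode of $\kappa_j$ at $\beta n+o(n)$. The constant $Z_j$ is within a factor $n$ of its largest term. Stirling's formula therefore gives
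$$\kappa_j(l)=e^{-nI(b)+o(n)}\qquad\text{whenever }j/n\to\theta\text{ and }l/n\to b. \tag{20}$$
Since $p(l)\ge\mathbb E\kappa_J(l-1)$ and $1-p(l)\ge\mathbb E\kappa_J(l)$, both $p(l)$ and $1-p(l)$ are at least $e^{-nI(b)-o(n)}$.

**Attainment for the positive $\ell_1$.** Here $\theta(\beta)=\beta(1-\alpha)/(1-\beta)$. Thus $\theta(\beta)\le\alpha/2$ exactly when $\beta\le\alpha/(2-\alpha)$.

In that range choose $L\le m/2$ with $L/n\to\theta(\beta)$, and $k$ with $j^*(k)=L+O(1)$. The curve of $A_L$ is $H_L$. By (17), it has a phase transition at $\beta$ and attains (4). By (20) and log-concavity, it also attains the exponent $I(b)$.

If $\beta<\alpha/(2-\alpha)$, every profile (19) occurs. It suffices to use $A_L$ with the random index $L=\lfloor j^*(k)+\gamma Y\sqrt n\rfloor$, truncated to $\{0,\dots,\lfloor m/2\rfloor\}$.

It remains to see that no transition occurs beyond this range. Put $q=\lfloor m/2\rfloor$. By (11), the number of vertices of $D$ for a nondegenerate matrix is
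$$\binom nm\big(1-p(m)\big)=\sum_j\lambda_j\binom{n-m+j}j.$$
One more half-space cuts $D$ to a polytope with at most $n+1$ facets without removing a vertex. By the upper bound theorem [15], such a polytope has at most $2\binom{n-m+q+1}q\le2n\binom{n-m+q}q$ vertices.

The numbers $\binom{n-m+j}j$ grow by a factor of at least $n/m$ at each step. Hence
$$P(J\ge q+t)\le2n\,(m/n)^t,$$
and this bound survives averaging over $A$. So $J\le m/2+\sqrt n$ with probability tending to one. By (15) and (17), $p(k)\to1$ whenever $\theta(\beta)>\alpha/2$.

We collect these results.

**Theorem 4** (Narrowest transition zone – asymptotics). *Consider either program and any sequence of fixed or random matrices of rank $m$, with $m/n\to\alpha$. Let $0<\beta<\alpha<1$.*

*(a) If (3) holds with $k_1/n,k_2/n\to\beta$, then (4) holds.*

*(b) Suppose that $k/n\to\beta$, and that $\underline p(k+x\sqrt n)$ and $\overline p(k+x\sqrt n)$ converge weakly to the same distribution function $F(x)$. Then $F$ is the convolution of $N(0,\sigma^2)$ with a probability law.*

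*(c) If there is a phase transition at $\beta$, then*
$$\overline p(bn)\ge e^{-nI(b)-o(n)}\quad(\theta(\beta)<b<\beta),\qquad1-\underline p(bn)\ge e^{-nI(b)-o(n)}\quad(\beta<b<\alpha).$$

*(d) For the positive $\ell_1$ and $\beta\le\alpha/(2-\alpha)$, the matrices $A_L$ give equality in (a) and (c). If $\beta<\alpha/(2-\alpha)$, every $F$ allowed by (b) occurs for some random ensemble. If $\beta>\alpha/(2-\alpha)$, then $\overline p(\beta n)\to1$ for every sequence of matrices.*

For the standard $\ell_1$, Gaussian matrices show that the order in (a) cannot be raised. By [6, Theorem II and Proposition 4.5], their success probability passes from $\epsilon$ to $1-\epsilon$ within $O(\sqrt n)$ of $m=n\Psi(k/n)$, where
$$\Psi(\beta)=\min_{t\ge0}\big\{\beta(1+t^2)+(1-\beta)\,\mathbb E(|G|-t)_+^2\big\}$$
and $G$ is standard normal. The function $\Psi$ has positive slope on $(0,1)$. At the Gaussian threshold, (3) therefore holds with $k_2-k_1=O(\sqrt n)$.

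### 4.3 Face counting

Let $f_{k-1}$ be the number of $(k-1)$-faces of a simplicial $m$-polytope.

- If the polytope has $n$ vertices, place the origin in its interior and use the vertices as columns. The matrix is nondegenerate for (2), and $p(k)=1-f_{k-1}/\binom nk$.
- If it is symmetric about the origin with $2n>2m$ vertices, use one vertex from each opposite pair. The matrix is nondegenerate for (1), and $p(k)=1-f_{k-1}/\big(2^k\binom nk\big)$.

Theorems 3 and 4 thus limit how quickly the proportion of vertex sets spanning a face can fall. The first construction also works for any $n$ points in general position, whether or not all are vertices. So the bounds with $\eta=1$ apply to the simplex error probability $p^{+,s}_{err}$ of [1] as well.

Define the $h$-vector by $f_{k-1}=\sum_jh_j\binom{m-j}{k-j}$. There are $\eta(n-k)f_{k-1}-(k+1)f_k$ breaking pairs with $|S|=k$. Comparing with (8) gives
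$$\omega_j=\begin{cases}(n-m+j)h_j-(j+1)h_{j+1},&\eta=1,\\(2n-m)h_j-(j+1)h_{j+1}-(m-j+1)h_{j-1},&\eta=2.\end{cases}$$
For $\eta=1$, the inequality $\omega_j\ge0$ is McMullen's [15]. For $\eta=2$ it is a centrally symmetric counterpart. See [19] for the related upper bounds of Adin and Stanley.

## 5 Conclusion

The gradual transition computed in [1] cannot be removed by changing the matrix. After tie-breaking, the matrix affects the error curve only through the weights in (10), and every curve being mixed already has width of order $\sqrt n$ in the linear regime. For the positive $\ell_1$ this determines the smallest width and the best exponents at every possible threshold.

Two points remain open. For the standard $\ell_1$, we have shown that (4) is optimal in order, but we have not determined the optimal constant. For matrices with many ties, we bound the zone defined by (3), which uses both $\overline p$ and $\underline p$. We do not know whether $\overline p$ alone obeys the same bound.
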